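\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newcommand{\X}{\mathcal{X}}
\newcommand{\Pc}{\mathcal{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\OPT}{\texttt{OPT}}
\newcommand{\relu}{\texttt{ReLU}}
\newcommand{\softmax}{\texttt{softmax}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{Sure Enough: Tight Functional Lagrangian Duals\\ and the Multipliers They Need}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Stochastic neural networks call for guarantees about distributions of outputs. Berrada et al.\ obtain such guarantees from a Lagrangian dual whose multipliers are functions. They prove that this dual is tight if the activations are bounded, the specification is an expectation, and the multipliers are unrestricted. We address all three conditions. We first extend the dual so that it is tight for nonlinear specifications, with no assumption of bounded support. We then determine which multipliers are needed for ReLU networks with untruncated Gaussian weights.

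With $H$ hidden layers, polynomial multipliers of degree $d$ leave a worst-case gap of $\exp(-\Theta(\sum_{j\le d}j^{-H/4}))$. They are therefore complete for up to four hidden layers, and incomplete from five onwards, even at width one. In contrast, an explicit space of piecewise polynomials reaches gap $\epsilon$ at every depth. For a fixed network of width $n$, its dimension is $O(\log^n(1/\epsilon)\log\log(1/\epsilon))$. No linear space chosen independently of the specification has a better worst-case order, including the $\log\log$ factor.
\end{abstract}

\section{Introduction}

Bayesian neural networks (BNNs) are attractive in safety-critical settings because they report their own uncertainty. Relying on these reports requires a proof that they behave well over a whole set of inputs. The functional Lagrangian of \citet{berrada} provides such proofs by attaching a function to each layer and splitting verification into one sub-problem per layer. Their main theorem says that every choice of functions gives a sound bound. It also says that, for a specification given by an expected value, the bound is exact when the multipliers are the conditional expectations of that value.

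This leaves three questions. The theorem assumes bounded activations, so Gaussian posteriors must be truncated. Its tightness statement does not cover specifications such as the predictive variance or entropy. Most importantly, the exact multipliers belong to an infinite-dimensional space, whereas a verifier searches a finite-dimensional one. Linear and quadratic multipliers are linked in \citep{berrada} to the LP and SDP relaxations, which suggests raising the degree further, but the theorem does not tell us whether this closes the gap. Later methods handle untruncated Gaussian weights \citep{bnndp,adamsgmm}. To our knowledge, they settle neither this question nor how large a space of multipliers has to be.

Our contributions are as follows:
\begin{itemize}
\item We extend the dual by a Lipschitz link function (Theorem~\ref{thm:dual}). The extension is sound without bounded support, exact for Lipschitz functions of expectations, and arbitrarily tight for bounded continuous specifications. The original dual can have a constant gap on such problems.
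\item We find the rate of polynomial multipliers on Gaussian ReLU networks at every depth, up to constants in the exponent (Theorem~\ref{thm:poly}). With five hidden layers, there is a specification that holds with a positive margin and that no polynomial multipliers can verify.
\item We construct multipliers that are complete at every depth and have a number of coefficients polylogarithmic in the precision. We prove a matching lower bound for all linear spaces of multipliers (Theorem~\ref{thm:dyadic}).
\end{itemize}
The first result is elementary, and most of the work lies in the other two. For expected values, both of these also hold for the unmodified dual of \citep{berrada}.

\section{Probabilistic Specifications}

\subsection{Notation}

A network $\phi$ has $K$ layers, of which $H=K-1$ are hidden. Its activations $x_k$ lie in closed sets $\X_k\subseteq\R^{n_k}$ and form a Markov chain, $x_{k+1}\sim\pi_k(x_k)$ for $k=0,\dots,H$. When $x_0\sim p_0$, we write $p_k$ for the law of $x_k$, and $\phi(p_0)=p_K$. We abbreviate
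\[
p[f]=\int f\,dp,\qquad \pi_kf(x)=\E_{y\sim\pi_k(x)}[f(y)],\qquad \tilde x=(x,1),\qquad \rho(x)=1+\|x\|_1 .
\]
The symbol $\|\cdot\|$ denotes the maximum norm on $\R^m$, and $\|f\|_\infty=\sup_x\|f(x)\|$.

\subsection{Problem Formulation}

\begin{definition}[Verification problem, \citep{berrada}]
Let $\Pc_0$ be a nonempty set of distributions on $\X_0$, and let $\psi$ be a real functional of distributions on $\X_K$. The specification $\psi$ holds if $\OPT=\sup_{p_0\in\Pc_0}\psi(\phi(p_0))$ is at most $0$.
\end{definition}

We call $\psi$ \emph{normalized} if $\psi(p)=F(p[c])$, where $c:\X_K\to[-1,1]^m$ is Borel and $F:\R^m\to\R$ is $1$-Lipschitz for $\|\cdot\|$. Every Lipschitz function of finitely many bounded expectations has this form after rescaling. The \emph{value functions} of $c$ are $V_K=c$ and $V_k=\pi_kV_{k+1}$.

\begin{definition}[Gaussian network]
In a Gaussian network, $H\ge1$, the set $\X_0$ is bounded, and
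\[
x_{k+1}=\relu(W_k\tilde x_k)\quad(0\le k<H),\qquad x_K=W_H\tilde x_H .
\]
The rows of all the $W_k$ are independent Gaussian vectors with positive definite covariances. We take $\X_k=[0,\infty)^{n_k}$ for $1\le k\le H$, and $\X_K=\R^{n_K}$.
\end{definition}

This includes fully connected BNNs with diagonal Gaussian posteriors. We write $n=\max_{1\le k\le H}n_k$ for the width and $\bar n=\max(n,n_K)$. We fix $\kappa\ge1$ such that each row $\mathcal N(\mu,\Sigma)$ has $\|\mu\|_2^2$ and $\|\Sigma\|_{\mathrm{op}}$ at most $\kappa^2$ times the least eigenvalue of $\Sigma$. We also fix $B$ such that $\rho\le B$ on $\X_0$ and, for every $k$,
\[
B\ge1+\sum_{i,j}\Big(|\E W_{k,ij}|+\sqrt{\operatorname{Var}W_{k,ij}}\Big).
\]

\subsection{Examples of Specifications}

\paragraph{Out-of-Distribution Detection.} Low confidence in every label is expressed by $c=\softmax$ and $F(u)=\max_iu_i-p_{\max}$. Since $c$ need not be continuous, we can also bound the probability that a sampled network returns a given label.

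\paragraph{Predictive Uncertainty.} The difference between the two largest entries of $p[\softmax]$ is a Lipschitz function of expectations which, in general, is neither convex nor concave. The entropy of $p[\softmax]$ is not Lipschitz, but it is bounded and weakly continuous in $p$.

\section{The Extended Functional Lagrangian}

\subsection{General Framework}

\paragraph{Assumptions.} We require only that the integrals exist. A Borel function on $\X_k$ is \emph{admissible} if it is integrable under $\pi_{k-1}(x)$ for every $x$, and under $p_k$ for every $p_0\in\Pc_0$.

\paragraph{The Dual.} A \emph{certificate} consists of a $1$-Lipschitz link $F:\R^m\to\R$ and admissible multipliers $\eta_k:\X_k\to\R^m$ and $\lambda_k:\X_k\to\R$, for $1\le k\le K$. Its value is $G(F,\eta,\lambda)=\sum_{k=0}^KG_k$, where
\begin{align*}
G_0&=\sup_{p_0\in\Pc_0}\ \big\{F(p_0[\pi_0\eta_1])+p_0[\pi_0\lambda_1]\big\},\\
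G_k&=\sup_{x\in\X_k}\ \big\{\pi_k\lambda_{k+1}(x)-\lambda_k(x)+\|\pi_k\eta_{k+1}(x)-\eta_k(x)\|\big\}\qquad(1\le k\le H),\\
G_K&=\sup_{p}\ \big\{\psi(p)-F(p[\eta_K])-p[\lambda_K]\big\}.
\end{align*}
The last supremum is over all distributions on $\X_K$ that integrate $\eta_K$ and $\lambda_K$.\footnote{This follows the proof and the algorithms in \citep{berrada}. The main text there restricts $p$ to $\phi(\Pc_0)$, in which case the last sub-problem would contain the original problem.} Each term involves a single layer, and the hidden terms are maximizations over points. The \emph{gap} of the certificate is $G-\OPT$.

The dual of \citep{berrada} is $g(\lambda)=G(0,0,\lambda)$. In the other direction, when $m=1$, a termwise comparison gives
\begin{equation}\label{eq:back}
g(\eta+\lambda)\le G(\mathrm{id},\eta,\lambda).
\end{equation}
All our lower bounds therefore apply to $g$. By \eqref{eq:back}, so do our upper bounds when $\psi$ is an expected value.

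\paragraph{Main Result.} The following statement contains Theorem 1 of \citep{berrada}. Section~\ref{sec:bounds} makes it quantitative.

\begin{theorem}\label{thm:dual}
For any network and any $\Pc_0$:
\begin{enumerate}
\item[(i)] Every certificate satisfies $G\ge\OPT$.
\item[(ii)] Suppose that $\psi(p)=F(p[c])$ whenever $p$ integrates $c$, that $F$ is $1$-Lipschitz, and that the value functions are admissible (for instance, $c$ is bounded). Then $G(F,V,0)=\OPT$.
\item[(iii)] Suppose that $\psi$ is bounded and weakly continuous, and that $\phi(\Pc_0)$ is weakly relatively compact. Then $\inf G=\OPT$.
\end{enumerate}
\end{theorem}
\begin{proof}[Proof sketch]
The quantity $F(p_k[\eta_k])+p_k[\lambda_k]$ grows by at most $G_k$ across layer $k$, which gives (i). The value functions make every term except $G_0$ vanish, which gives (ii). For (iii), we apply (ii) to Lipschitz envelopes of $\psi$. The full proof is in Appendix~\ref{app:dual}.
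\end{proof}

By Prokhorov's theorem, the compactness condition holds if the outputs are bounded. It also holds for all Gaussian networks, by the moment bound of Lemma~\ref{lem:moments}.

\paragraph{Example.} Let $\Pc_0$ consist of the point masses in $[-1,1]$, and let $x_1=x_0+\xi\in[-2,2]$ with $\xi$ uniform on $[-1,1]$. Take $\psi$ to be the variance, so that $\OPT=1/3$. The dual $g$ is unchanged if mixtures of inputs are added to $\Pc_0$. The equal mixture of $-1$ and $1$ therefore forces $g(\lambda)\ge4/3$ for all $\lambda$. Now take $\eta_1(y)=4y$, $\lambda_1(y)=y^2$ and $F(u)=-\min(u^2,64)/16$. Then $G_1=0$ and $G_0=1/3$, so the extended dual is exact.

\subsection{Algorithm for Constructing Multipliers}\label{sec:alg}

The noise of a Gaussian layer grows with its input. Value functions consequently vary slowly far from the origin, and can be resolved there on a coarse mesh.

\paragraph{Parameterization.} Given a Gaussian network and $0<\epsilon\le1$, let $M$ be the least even integer greater than $32\kappa\sqrt n$, and set
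\[
d=2\bar n+\lceil\log_2(8H/\epsilon)\rceil,\qquad J=\big\lceil\log_2\big(2B(B\sqrt d)^H\big)\big\rceil .
\]
In hidden layer $k$, shell $0$ is $[0,1)^{n_k}$, and shell $j$ is $[0,2^j)^{n_k}\setminus[0,2^{j-1})^{n_k}$ for $1\le j\le J$. We cut shell $j$ into half-open cubes of side $2^j/M$. The \emph{dyadic space} $\mathcal D_k$ is spanned by $\rho^d$ and by the products of the indicator of a cube with a polynomial of degree less than $d$ in each variable.

Let $\Pi f$ denote the tensor-product interpolant of $f$ on each cube, using $d$ distinct nodes per coordinate. Outside the shells we set $\Pi f=0$.

\begin{algorithm}[ht]
\caption{Dyadic Multipliers}\label{alg}
\begin{algorithmic}
\STATE {\bfseries Input:} a Gaussian network, a normalized specification $(F,c)$, a precision $\epsilon$.
\STATE $\eta_K=c$, \quad $\lambda_K=0$
\FOR{$k=H,\dots,1$}
\STATE $\eta_k=\Pi(\pi_k\eta_{k+1})$
\STATE $\lambda_k=2(K-k)\,(B\sqrt d)^{d(H-k)}\,(\rho/2^J)^d$
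\ENDFOR
\STATE {\bfseries Return:} $(F,\eta,\lambda)$
\end{algorithmic}
\end{algorithm}

\paragraph{Guaranteeing the Final Results.} The step $k=H$ needs one Gaussian integral of $c$ per node. Because rows are independent, the other steps need only products of univariate truncated Gaussian moments. We prove in Appendix~\ref{app:dyadicupper} that $G_K=0$ and that $G_k\le\epsilon/(4H)$ for $1\le k\le H$. Thus only the input sub-problem remains to be solved.

\subsection{Bounds for Specific Instantiations}\label{sec:bounds}

\paragraph{Polynomial Multipliers.} The behaviour of polynomials is governed by
\[
S_H(d)=\sum_{j=1}^dj^{-H/4}.
\]

\begin{theorem}\label{thm:poly}
Let $H\ge1$.
\begin{enumerate}
\item[(a)] For each Gaussian network with $H$ hidden layers, there are $C,\gamma>0$ with the following property. For every $\Pc_0$, every normalized specification $(F,c)$ and every $d\ge1$, some certificate with link $F$, $\eta_K=c$, $\lambda_K=0$ and polynomial hidden multipliers of total degree at most $d$ has
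\[
G-\OPT\le C\exp(-\gamma S_H(d)).
\]
\item[(b)] Consider the network with $H$ hidden layers of width one, two outputs, independent standard normal parameters and the single input $0$. Let $\psi(p)=\E_{y\sim p}\exp(-\|y\|_2^2/2)$. There is $C_H$ such that, for all $d\ge1$, every certificate in which $\eta_H,\lambda_H$ are polynomial of degree at most $d$ has
\[
G-\OPT\ge\exp(-C_HS_H(d)).
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:poly}. The resulting worst-case rates, with constants depending on the network, are:
\begin{center}
\begin{tabular}{lccccc}
\toprule
Hidden layers & $1$ & $2$ & $3$ & $4$ & $\ge5$\\
\midrule
Gap at degree $d$ & $e^{-\Theta(d^{3/4})}$ & $e^{-\Theta(d^{1/2})}$ & $e^{-\Theta(d^{1/4})}$ & $d^{-\Theta(1)}$ & $\Theta(1)$\\
\bottomrule
\end{tabular}
\end{center}
For $H\ge5$, subtract $\OPT+\frac12\exp(-C_HS_H(\infty))$ from the functional in (b). The new specification holds with a positive margin, and no polynomial multipliers of any degree verify it.

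Convergence for $H\le4$ persists at a slower rate if the noise is degenerate, as in deterministic, dropout or convolutional layers.

\begin{proposition}\label{prop:lip}
Replace the Gaussian matrices by independent random matrices $W_k$ satisfying $\|1+\sum_{i,j}|W_{k,ij}|\|_{L^q}\le B\sqrt q$ for all $q\ge1$. If $c$ is Lipschitz, then Theorem~\ref{thm:poly}(a) holds with the bound $C/S_H(d)$, where $C$ also depends on the Lipschitz constant.
\end{proposition}

\paragraph{Dyadic Multipliers.} Algorithm~\ref{alg} has no depth threshold, and the dimension it uses has the best possible order in $\epsilon$.

\begin{theorem}\label{thm:dyadic}
\leavevmode
\begin{enumerate}
\item[(a)] For every Gaussian network, every $\Pc_0$, every normalized specification and every $0<\epsilon\le1$, Algorithm~\ref{alg} returns a certificate with gap at most $\epsilon$. The components of its hidden multipliers lie in the spaces $\mathcal D_k$, which do not depend on the specification. For a fixed network, as $\epsilon\to0$,
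\[
\dim\mathcal D_k\le(J+1)(Md)^n+1=O\big(\log^n(1/\epsilon)\log\log(1/\epsilon)\big).
\]
\item[(b)] For all $n,H\ge1$, there are a Gaussian network with $H$ hidden layers of width $n$, a single input, and constants $\gamma_n,\epsilon_n>0$ with the following property. Let $\epsilon\le\epsilon_n$, and let $\Lambda$ be any linear space of functions on $\X_H$ with
\[
\dim\Lambda\le\gamma_n\log^n(1/\epsilon)\log\log(1/\epsilon).
\]
Then there is a continuous $c:\X_K\to[-1,1]$ such that every certificate for $\psi(p)=p[c]$ with $\lambda_H$ and the components of $\eta_H$ in $\Lambda$ has gap greater than $\epsilon$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:dyadic}. For fixed $\bar n,\kappa,B$ and $\epsilon$, the dimension in (a) is linear in the depth up to logarithmic factors. In particular, no product of layerwise Lipschitz constants appears.

\section{Related Work}

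\paragraph{Verification of Probabilistic Specifications.} The framework, weak duality and the optimality of value functions for expectations are due to \citet{berrada}. \citet{bnndp} propagate piecewise affine bounds on value functions through untruncated Gaussian BNNs, so soundness without bounded support is already known for expectations. \citet{adamsgmm} approximate a stochastic network at finitely many inputs by Gaussian mixtures, with Wasserstein error bounds that converge to zero. Those bounds pass through quantization, and quantizing an $n$-dimensional density to error $\epsilon$ takes at least of order $\epsilon^{-n}$ atoms. Theorem~\ref{thm:dyadic} is polylogarithmic in $1/\epsilon$, is uniform over $\Pc_0$, and comes with a lower bound. For deterministic networks, \citet{mao} show that layerwise convex relaxations are incomplete. The obstruction in Theorem~\ref{thm:poly} comes from the tails of the activations, and it survives at every polynomial degree.

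\paragraph{Lagrangian Duality.} On compact domains, error bounds for polynomial or piecewise dual variables are known for graphical models \citep{fix}, and convergence rates are known for moment relaxations in optimal control \citep{korda,schlosser}. Fenchel duality handles convex problems over the distributions of a Markov decision process \citep{zahavy}, whereas Theorem~\ref{thm:dual} needs no convexity. We take from \citet{defarias} the idea of absorbing approximation errors into a Lyapunov function. The closest negative result we know is that of \citet{slot}, who use the failure of polynomial approximation under heavy tails to show that a measure-based hierarchy for polynomial optimization need not converge.

\paragraph{Moments and Approximation.} The tails of Gaussian networks become heavier with depth \citep{vladimirova}. Our threshold is the one at which a product of half-normal variables ceases to be determined by its moments \citep{lin}, and $S_H(d)$ has the order of the corresponding partial Carleman sum. Approximation under a fixed exponential weight is a classical subject \citep{lubinsky}, and \citet{koehler} give quantitative results under Carleman's condition. The two analytic devices in Appendix~\ref{app:poly}, polynomial approximation of the Cauchy kernel and the logarithmic integral, are classical too \citep{koosis}. Our contribution is to obtain from them matching bounds on the duality gap, which requires pointwise inequalities that remain compatible through all layers.

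\citet{braverman} use the analyticity of Gaussian noise to compute invariant measures of compact systems in time polylogarithmic in the precision. Piecewise polynomial value functions appear in \citep{soudjani}. Theorem~\ref{thm:dyadic}(a) builds on these ideas, with a geometric mesh to handle unbounded states and state-dependent noise. The geometrically spaced rational functions in our lower bound are in the spirit of \citet{newman}.

\section{Conclusion}

We have extended the tightness of functional Lagrangians to nonlinear specifications, and determined what it costs on Gaussian ReLU networks. Raising the degree of polynomial multipliers succeeds in general only up to four hidden layers. Dyadic multipliers succeed at every depth, with an optimal dependence of their dimension on the precision.

\textbf{Limitations.} Our results are theoretical and bound the size of certificates. The input sub-problem can still be hard, and the dyadic spaces grow exponentially with the width, so they are not directly usable for wide networks. The bounds match in $d$ and $\epsilon$, but not in the network-dependent constants. Finally, Theorem~\ref{thm:dyadic}(b) concerns spaces chosen before the specification. Some such condition is necessary, because the span of the value function is already exact.

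\appendix
\section*{Appendix}

\section{Proof of the Duality Theorem}\label{app:dual}

\begin{proof}[Proof of Theorem~\ref{thm:dual}]
(i) Put $\Phi_k(p)=F(p[\eta_k])+p[\lambda_k]$, and fix $p_0\in\Pc_0$. We have $p_{k+1}[f]=p_k[\pi_kf]$ for admissible $f$. Since $F$ is $1$-Lipschitz, for $1\le k\le H$,
\begin{equation}\label{eq:step}
\Phi_{k+1}(p_{k+1})-\Phi_k(p_k)\le p_k\big[\|\pi_k\eta_{k+1}-\eta_k\|+\pi_k\lambda_{k+1}-\lambda_k\big]\le G_k .
\end{equation}
Also $\Phi_1(p_1)\le G_0$ and $\psi(p_K)-\Phi_K(p_K)\le G_K$. Summing gives $\psi(p_K)\le G$.

(ii) For $\eta=V$ and $\lambda=0$, we have $G_1=\dots=G_K=0$. Since $p_0[\pi_0V_1]=p_K[c]$, we have $G_0=\OPT$.

(iii) Fix a sequence $c_1,c_2,\dots$ of bounded continuous functions whose integrals determine weak convergence on $\X_K$. Let $c^{m}=m(c_1,\dots,c_m)$ and
\[
F_m(u)=\sup_p\big\{\psi(p)-\|p[c^{m}]-u\|\big\}.
\]
This function is finite and $1$-Lipschitz, and $F_m(p[c^m])\ge\psi(p)$. Use the link $F_m$, the value functions of $c^m$, and $\lambda=0$. The hidden terms vanish and $G_K\le0$, so $G\le\sup_{q\in\phi(\Pc_0)}F_m(q[c^m])$.

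Suppose that this exceeds $\OPT+\epsilon$ for all $m$, where $\epsilon>0$. Then there are $q_m\in\phi(\Pc_0)$ and distributions $q'_m$ with
\[
\psi(q'_m)-m\max_{i\le m}|q'_m[c_i]-q_m[c_i]|>\OPT+\epsilon .
\]
As $\psi$ is bounded, $q'_m[c_i]-q_m[c_i]\to0$ for each $i$. Along a subsequence, $q_m$ converges weakly to some $q$, and hence so does $q'_m$. Continuity gives both $\psi(q)\le\OPT$ and $\psi(q)\ge\OPT+\epsilon$, a contradiction.
\end{proof}

\section{Additional Theoretical Results}

The first two lemmas concern Gaussian networks. The first one shows in particular that Borel functions of polynomial growth are admissible.

\begin{lemma}\label{lem:moments}
For $q\ge1$ and every $k$, $\pi_k\rho^q\le(B\sqrt q)^q\rho^q$. The same holds for the networks of Proposition~\ref{prop:lip}.
\end{lemma}
\begin{proof}
We have $\rho(x_{k+1})\le(1+\sum_{i,j}|W_{k,ij}|)\rho(x_k)$. A standard normal variable has $L^q$ norm at most $\sqrt q$. By Minkowski's inequality, the factor in parentheses has $L^q$ norm at most $B\sqrt q$. In Proposition~\ref{prop:lip}, this last bound is the hypothesis.
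\end{proof}

\begin{lemma}\label{lem:analytic}
For bounded Borel $f:\X_{k+1}\to\R$, the function $\pi_kf$ extends holomorphically to
\[
U=\big\{x+\zeta:\ x\in\R^{n_k},\ \zeta\in\C^{n_k},\ \|\zeta\|_2<\|\tilde x\|_2/(8\kappa)\big\},
\]
and $|\pi_kf|\le2^{\bar n}\|f\|_\infty$ on $U$.
\end{lemma}
\begin{proof}
Consider a row $\mathcal N(\mu,\Sigma)$ and a point $z=x+\zeta\in U$. Set $v_0=\tilde x^T\Sigma\tilde x$, $v=\tilde z^T\Sigma\tilde z$ and $u=\mu^T\tilde z$. The definition of $\kappa$ gives $\|\Sigma^{1/2}(\zeta,0)\|_2\le\sqrt{v_0}/8$ and $|\im u|\le\sqrt{v_0}/8$. Hence $|v-v_0|\le(\frac14+\frac1{64})v_0\le v_0/3$, and in particular $\re v>0$. Completing the square,
\[
\int_\R\Big|\frac{e^{-(y-u)^2/(2v)}}{\sqrt{2\pi v}}\Big|\,dy=\Big(\frac{|v|}{\re v}\Big)^{1/2}\exp\Big(\frac{(\im u)^2}{2\re v}\Big)\le\sqrt2\,e^{3/256}<2 .
\]
For real $z$, $\pi_kf(z)$ is the integral of $f\circ\relu$ (of $f$, in the last layer) against the product of these kernels over the $n_{k+1}\le\bar n$ rows. The kernels are holomorphic in $z\in U$ and have locally uniform Gaussian decay in $y$. The same integral therefore defines the required extension.
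\end{proof}

Both lower bounds use the next lemma.

\begin{lemma}\label{lem:dist}
Let $H\ge1$, $\Pc_0=\{p_0\}$ and $\psi(p)=p[c]$, with $c$ real and bounded. Let $\Lambda$ be a linear space of $p_H$-integrable functions that contains the constants. If $\lambda_H$ and the components of $\eta_H$ lie in $\Lambda$, then
\[
G-\OPT\ge\inf_{Q\in\Lambda}p_H[|V_H-Q|].
\]
\end{lemma}
\begin{proof}
Let $\Delta$ be the infimum. The Hahn--Banach theorem in $L^1(p_H)$ gives a function $h$ with $|h|\le1$, $p_H[hQ]=0$ for all $Q\in\Lambda$, and $p_H[hV_H]=\Delta$. Then $q_H=(1+h)p_H$ is a probability measure, and $\Phi_H(q_H)=\Phi_H(p_H)\le\sum_{k<H}G_k$.

Let $q_K$ be the output law when $x_H\sim q_H$. Since $q_K\le2p_K$, all multipliers remain integrable, and \eqref{eq:step} applies to the pair $q_H,q_K$. Together with the definition of $G_K$, this gives $G\ge\psi(q_K)=q_H[V_H]=\OPT+\Delta$.
\end{proof}

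\section{Polynomial Multipliers}\label{app:poly}

In this section, $C$ denotes a constant that does not depend on the degree and may change from line to line.

\subsection{Upper Bounds}

Define a linear operator on polynomials in $\rho$ by $T1=1$ and $T\rho^q=(B\sqrt q)^q\rho^q$. If $w$ has nonnegative coefficients, then $w\le Tw$, and $\pi_kw\le Tw$ by Lemma~\ref{lem:moments}. We write $w(B)$ for the value at $\rho=B$. Note that $\rho$ is affine on each hidden $\X_k$.

\begin{lemma}\label{lem:lyap}
Let $(F,c)$ be normalized, and let $w$ be a polynomial in $\rho$ with nonnegative coefficients. Suppose that Borel functions $\eta_k$ satisfy $\|V_k-\eta_k\|\le w$ on $\X_k$ for $1\le k\le H$. Set $\eta_K=c$, $\lambda_K=0$ and $\lambda_k=(2(H-k)+1)T^{H-k}w$. Then $G\le\OPT+2H\,(T^Hw)(B)$.
\end{lemma}
\begin{proof}
We have $G_K=0$ and $G_H=\sup(\|V_H-\eta_H\|-w)\le0$. For $1\le k<H$,
\[
\|\pi_k\eta_{k+1}-\eta_k\|\le\pi_kw+w\le2T^{H-k}w,\qquad \pi_k\lambda_{k+1}\le(2(H-k)-1)T^{H-k}w,
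\]
so $G_k\le0$. Finally, $G_0\le\OPT+\sup_{p_0}p_0[\pi_0w+\pi_0\lambda_1]\le\OPT+2H(T^Hw)(B)$.
\end{proof}

\begin{lemma}\label{lem:strip}
Let $0<a\le1\le r_1\le\dots\le r_D$ and $s=\sum_{j}1/r_j$. Let $f$ be holomorphic with $|f|\le1$ on $\{z\in\C^\nu:\max_i|\im z_i|<2a\}$, real on $\R^\nu$, and even in each variable. There is a real polynomial $Q$ of total degree at most $3\nu D/2$ such that, for all $t\in\R^\nu$,
\[
|f(t)-Q(t_1^2,\dots,t_\nu^2)|\le(1+2r_1/a)^\nu e^{-as/4}\prod_{j=1}^D\big(1+\|t\|_2^6/r_j^6\big)^{\nu/2}.
\]
\end{lemma}
\begin{proof}
We use the third-order Butterworth polynomial $\beta(z)=(1-iz)(1-iz-z^2)$. Its zeros lie in the lower half-plane, and $|\beta(u)|^2=1+u^6$ for real $u$. Moving up from the real axis increases the distance to each zero. Hence, for $b\ge0$,
\[
|\beta(u+ib)|^2\ge(1+u^2+2b)(1-u^2+u^4)\ge1+u^6+\tfrac32b .
\]
Let $\Omega(z)=\prod_j\beta(z/r_j)$. We keep the term $u^6$ in the first factor, and use $1+\frac32b\ge e^{b/2}$ for $0\le b\le1$ in the others. This gives
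\begin{equation}\label{eq:omega}
|\Omega(u+ia)|\ge\big(1+(u/r_1)^6\big)^{1/2}e^{(as-1)/4}.
\end{equation}
For $t\in\R$, define a complex measure $\sigma_t$ on the lines $\R\pm ia$ by
\[
\int h\,d\sigma_t=\frac1{2\pi i}\int_{\R-ia}\frac{\Omega(-t)}{\Omega(-z)}\frac{h(z)}{z-t}\,dz-\frac1{2\pi i}\int_{\R+ia}\frac{\Omega(t)}{\Omega(z)}\frac{h(z)}{z-t}\,dz .
\]
We have $|z-t|\ge a$ and $\int_\R(1+u^6)^{-1/2}du\le3$. By \eqref{eq:omega}, the total variation of $\sigma_t$ is thus at most $\tau|\Omega(t)|$, where $\tau=(2r_1/a)e^{-as/4}$.

Suppose that $h$ is bounded and holomorphic on $|\im z|<2a$. We claim that $h(t)-\int h\,d\sigma_t$ is a polynomial in $t$ of degree less than $3D$. Apply Cauchy's formula on the rectangle $[-R,R]\times[-a,a]$. The vertical sides contribute $o(1)$ as $R\to\infty$. Our expression is therefore the pointwise limit of integrals, over the horizontal sides, of $h(z)$ against constant multiples of
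\[
\frac{1-\Omega(\pm t)/\Omega(\pm z)}{z-t}.
\]
These kernels are polynomials in $t$ of degree less than $3D$, a property preserved by integration and by pointwise limits. This proves the claim.

Now set $P(t)=\int f\,d\bigotimes_{i=1}^\nu(\delta_{t_i}-\sigma_{t_i})$. By Fubini's theorem and the claim, $P$ is a polynomial of degree less than $3D$ in each variable separately, hence a polynomial on $\R^\nu$. Expanding the product and using $|\Omega|\ge1$ on $\R$,
\[
|f(t)-P(t)|\le\prod_i\big(1+\tau|\Omega(t_i)|\big)-1\le\big((1+\tau)^\nu-1\big)\prod_i|\Omega(t_i)| .
\]
Since $(1+\tau)^\nu-1\le e^{-as/4}(1+2r_1/a)^\nu$, this is at most the stated bound. Taking the real part of $P$ and averaging over sign changes preserves the bound and yields a polynomial in the $t_i^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(a)]
For $d<3n$, use Lemma~\ref{lem:lyap} with $\eta_k=0$ and $w=1$. Otherwise, let $D=\lfloor d/(3n)\rfloor$. The terms of $S_H$ decrease, so $S_H(D)\ge S_H(d)/(6n)$. For a constant $A\ge1$ to be chosen, put
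\[
r_j=Aj^{H/4},\qquad s=S_H(D)/A,\qquad w_0=\prod_{j=1}^D(1+\rho^3/r_j^6)^n .
\]
The polynomial $w_0$ has degree at most $d$.

\emph{Choice of $A$.} Let $\chi=3H/2>1$, and define $e_q\ge0$ by $\sum_qe_qy^q=\prod_{j\le D}(1+yj^{-\chi})^n$. For $y>0$, the logarithm of this product is at most $n\int_0^\infty\log(1+yt^{-\chi})\,dt=C_1y^{1/\chi}$, where $C_1$ depends only on $n$ and $H$. Taking $y=q^\chi$ gives $e_q\le e^{C_1q}q^{-\chi q}$ for $q\ge1$. Therefore
\begin{equation}\label{eq:w0}
(T^Hw_0)(B)=1+\sum_{q\ge1}e_qA^{-6q}(B\sqrt{3q})^{3qH}B^{3q}\le\sum_{q\ge0}\Big(\frac{e^{C_1}(\sqrt3B)^{3H}B^3}{A^6}\Big)^q\le2
\end{equation}
for a sufficiently large $A$ that does not depend on $d$.

\emph{Approximation.} Let $V$ be a component of $V_k=\pi_kV_{k+1}$, where $1\le k\le H$, and let $a=1/(65\kappa\sqrt n)$. Suppose that $|\im z_i|<2a$ for all $i$, and put $x_i=(\re z_i)^2$. Then
\[
|z_i^2-x_i|\le4a\sqrt{x_i}+4a^2\le8a\|\tilde x\|_2,
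\]
so the vector $(z_i^2)_i$ belongs to $U$. By Lemma~\ref{lem:analytic}, we can apply Lemma~\ref{lem:strip} to $2^{-\bar n}V(z_1^2,\dots,z_{n_k}^2)$. Substituting $t_i=\sqrt{x_i}$, for which $\|t\|_2^2\le\rho(x)$, we obtain polynomials $\eta_k$ of degree at most $d$ with $\|V_k-\eta_k\|\le Ce^{-as/4}w_0$ on $\X_k$. By Lemma~\ref{lem:lyap} and \eqref{eq:w0}, the gap is at most $4HCe^{-as/4}$. This proves the result with $\gamma=a/(24nA)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lip}]
Only the approximation step changes. Running two inputs through the same weights shows that each component $V$ of $V_k$ is Lipschitz. Let $f(t)=V(t_1^2,\dots,t_{n_k}^2)$. Let $\mathcal J$ be the probability density proportional to $(\sin t/t)^4$, put $h=64n/s$, and define
\[
f_h(z)=\int f(u)\prod_ih^{-1}\mathcal J\big((z_i-u_i)/h\big)\,du .
\]
Since $|\mathcal J(u+ib)|\le Ce^{4|b|}/(1+u^4)$, the function $f_h$ is entire, and $|f_h|\le Ce^{8n/h}=Ce^{s/8}$ when all $|\im z_i|<2$. It is real on real points and even in each variable. Lemma~\ref{lem:strip} with $a=1$ approximates it within $Ce^{-s/8}w_0\le Cw_0/s$.

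As $\mathcal J$ has a finite second moment, $|f(t)-f_h(t)|\le C\sum_i(h|t_i|+h^2)$. This is also at most $Cw_0/s$, because $s\ge1/A$ and $|t_i|\le\rho\le A^6w_0$ at $x_i=t_i^2$. We conclude by Lemma~\ref{lem:lyap} and \eqref{eq:w0}.
\end{proof}

\subsection{Lower Bound}

\begin{proof}[Proof of Theorem~\ref{thm:poly}(b)]
Here constants depend only on $H$. Given $x_k=u$, each pre-activation of the next layer is $\mathcal N(0,1+u^2)$. In particular, $V_H(x)=1/(2+x^2)$.

\emph{Tails.} We show that the density $f_k$ of $p_k$ on $(0,\infty)$ satisfies
\begin{equation}\label{eq:tail}
f_k(x)\ge\exp\big(-C(1+x^{2/k})\big)\qquad(1\le k\le H).
\end{equation}
This is clear for $k=1$. For the induction step,
\[
f_{k+1}(x)\ge\int_0^\infty f_k(u)\,\frac{\exp\big(-x^2/(2+2u^2)\big)}{\sqrt{2\pi(1+u^2)}}\,du .
\]
Restrict the integral to $x^{k/(k+1)}\le u\le x^{k/(k+1)}+1$. On this interval, each of $u^{2/k}$, $x^2/(1+u^2)$ and $\log(1+u^2)$ is at most $C(1+x^{2/(k+1)})$. This proves \eqref{eq:tail}.

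\emph{Reduction.} Let $Q$ have degree at most $d$, and put $\Delta=p_H[|V_H-Q|]>0$. By Lemma~\ref{lem:dist}, it suffices to show that $\log(1/\Delta)\le CS_H(d)$. The even polynomial $P(t)=(2+t^4)Q(t^2)-1$ has degree at most $D=2d+4$, and $P(z_0)=-1$ at $z_0=2^{1/4}e^{i\pi/4}$. Substituting $x=t^2$ and using \eqref{eq:tail}, we get
\begin{equation}\label{eq:L1}
\int_\R|P(t)|\,\omega(t)\,dt\le\Delta,\qquad\text{where }\omega(t)=\min(|t|,1)\exp\big(-C(1+|t|^{4/H})\big).
\end{equation}
Let $\varpi(t)=\im z_0/(\pi|t-z_0|^2)$ be the Poisson kernel. It is a probability density, and $\varpi(t)\le C/(1+t^2)$. Poisson's inequality for polynomials, $\log|P(z_0)|\le\int\varpi\log|P|$, gives
\begin{equation}\label{eq:poisson}
\log(1/\Delta)\le\int_\R\varpi(t)\log\frac{|P(t)|}{\Delta}\,dt .
\end{equation}
We split this integral at $|t|=2R$, where $R=d^{H/4}\ge1$.

\emph{Inner part.} We have $\log(|P|/\Delta)\le|P|\omega/\Delta+\log(1/\omega)$. By \eqref{eq:L1} and the substitution $t=y^{H/4}$, the range $|t|\le2R$ contributes at most
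\[
C+C\int_1^{2R}t^{4/H-2}\,dt\le C+C\int_1^{16d}y^{-H/4}\,dy\le CS_H(d).
\]

\emph{Outer part.} On $[R,2R]$ we have $\omega\ge e^{-Cd}$, so $\int_1^2|P(Ru)|\,du\le\Delta e^{Cd}$. Expand $P(Ru)=\sum_{j\le D}a_jL_j(2u-3)$ in Legendre polynomials. These satisfy $|L_j|\le1$ on $[-1,1]$, and $|L_j(y)|\le(2|y|)^j$ for $|y|\ge1$. The first bound gives $|a_j|\le(2j+1)\Delta e^{Cd}$. The second then gives
\[
|P(t)|\le(D+1)^2\Delta e^{Cd}(8|t|/R)^D\qquad(|t|\ge2R).
\]
Hence the range $|t|>2R$ contributes at most
\[
Cd\int_{2R}^\infty\frac{1+\log(t/R)}{t^2}\,dt\le\frac{Cd}{R}=Cd^{1-H/4}\le CS_H(d).
\]
Inserting both estimates in \eqref{eq:poisson} completes the proof.
\end{proof}

\section{Dyadic Multipliers}\label{app:dyadic}

\subsection{Upper Bound}\label{app:dyadicupper}

\begin{proof}[Proof of Theorem~\ref{thm:dyadic}(a)]
Each shell has at most $M^n$ cubes, and $J=O(\log d)$ for a fixed network. This gives the dimension bound. Put $\tau=2^{2\bar n-d}\le\epsilon/(8H)$.

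\emph{Interpolation error.} Let $f$ be a component of $\pi_k\eta_{k+1}$, and consider a cube of side $h=2^j/M$ in shell $j$. Every $x$ in its closure has $\|\tilde x\|_2\ge2^{j-1}$, so $2h\sqrt n<\|\tilde x\|_2/(8\kappa)$. The closed polydisc of radius $2h$ around $x$ thus lies in $U$. There, $|f|\le A:=2^{\bar n}\|\eta_{k+1}\|_\infty$ by Lemma~\ref{lem:analytic}.

Let $E_i$ be the error operator of univariate interpolation in coordinate $i$, so that $\Pi=\prod_i(\mathrm{id}-E_i)$ on the cube. For a set $I$ of coordinates, $(\prod_{i\in I}E_i)f$ is a product of $|I|$ nodal polynomials, each at most $h^d$ in modulus, and a divided difference of order $d$ in each coordinate of $I$. By the Hermite--Genocchi formula and Cauchy's estimate, this divided difference has modulus at most
\[
(d!)^{-|I|}\sup\Big|\Big(\prod_{i\in I}\partial_i^d\Big)f\Big|\le A(2h)^{-d|I|}.
\]
Summing over nonempty $I$ gives $|f-\Pi f|\le2^{n-d}A\le\tau\|\eta_{k+1}\|_\infty$ on the cube.

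It follows that $\|\eta_k\|_\infty\le(1+\tau)\|\eta_{k+1}\|_\infty$, so all these norms are at most $(1+\tau)^H\le2$. Let $\theta=(\rho/2^J)^d$. Outside the shells, $\theta\ge1$ and $\eta_k=0$. Hence, on all of $\X_k$,
\begin{equation}\label{eq:res}
\|\pi_k\eta_{k+1}-\eta_k\|\le2\tau+2\theta .
\end{equation}

\emph{The sub-problems.} Let $b=(B\sqrt d)^d\ge1$, so that $\lambda_k=2(K-k)b^{H-k}\theta$. Lemma~\ref{lem:moments} gives $\pi_k\theta\le b\theta$, and therefore $\pi_k\lambda_{k+1}-\lambda_k\le-2\theta$. By \eqref{eq:res}, $G_k\le2\tau$ for $1\le k\le H$. Also $G_K=0$.

The choice of $J$ gives $b^H\theta\le2^{-d}\le\tau$ on $\X_0$. Thus, for every $p_0$, we have $p_k[\theta]\le\tau$ for $k\le H$, and $p_1[\lambda_1]\le2H\tau$. Integrating \eqref{eq:res} against $p_k$ and summing over $k$ gives $\|p_1[\eta_1]-p_K[c]\|\le4H\tau$. Hence $G_0\le\OPT+6H\tau$, and $G\le\OPT+8H\tau\le\OPT+\epsilon$.
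\end{proof}

\subsection{Lower Bound}

We use the theorem of Krein, Krasnosel'skii and Milman \citep[Chapter II]{pinkus}: if $E$ and $\Lambda$ are finite-dimensional subspaces of a normed space and $\dim E>\dim\Lambda$, then some nonzero element of $E$ has distance from $\Lambda$ equal to its norm.

\begin{proof}[Proof of Theorem~\ref{thm:dyadic}(b)]
Here constants depend only on $n$.

\emph{The network.} The input is $0$, and all parameters are independent and centered. Those of the hidden layers have variance $1$. There are $2n$ outputs. In output rows $i$ and $n+i$, the weight of hidden unit $i$ has variance $2$, and all other parameters have variance $1$. Given $x_H=x$, the outputs are independent, and $y_i,y_{n+i}$ have variance
\[
v_i(x)=1+\|x\|_2^2+x_i^2 .
\]
We may take $\kappa=\sqrt2$. The event $x_{H-1}=0$ has probability at least $2^{-n}$. On the open orthant, $p_H$ therefore has density at least $2^{-n}(2\pi)^{-n/2}e^{-\|x\|_2^2/2}$.

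\emph{Test points.} Let $\ell$ be a large integer, $L=\lfloor\ell\log\ell\rfloor$, and $t_a=2e^{a/\ell}\in[2,2\ell]$ for $1\le a\le L$. Define
\[
\mathcal A=\Big\{\alpha\in\{1,\dots,L\}^n:\ \max_i\alpha_i-\min_i\alpha_i\le\ell\log\big(1+\tfrac1{2n}\big)\Big\}.
\]
Cut $\{1,\dots,L\}$ into blocks of $\lfloor\ell\log(1+\frac1{2n})\rfloor$ consecutive integers, and count the tuples that lie within one block. This shows that $|\mathcal A|\ge C^{-1}\ell^n\log\ell$.

For $\alpha\in\mathcal A$, define $x^\alpha\in\X_H$ by
\[
(x_i^\alpha)^2=t_{\alpha_i}-\frac{1+\sum_jt_{\alpha_j}}{n+1}.
\]
With $t_*=\min_jt_{\alpha_j}\ge2$, the right side is at least $(t_*/2-1)/(n+1)\ge0$, so $x^\alpha$ exists. Direct substitution gives $v_i(x^\alpha)=t_{\alpha_i}$, and hence $\|x^\alpha\|_2^2\le2\ell$.

\emph{Specifications that separate the points.} Let
\[
\varphi_a(v)=\frac{2t_a}{v+t_a}\prod_{b\ne a}\frac{v-t_b}{v+t_b}\cdot\frac{t_a+t_b}{t_a-t_b},\qquad \Gamma_a=\prod_{b\ne a}\frac{t_a+t_b}{|t_a-t_b|}.
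\]
Then $\varphi_a(t_b)=\mathbf 1\{a=b\}$, and
\[
\log\Gamma_a\le2\sum_{j\ge1}\log\coth\frac{j}{2\ell}\le2\ell\int_0^\infty\log\coth\frac u2\,du=\frac{\pi^2\ell}2 .
\]
This bound does not depend on $L$, which is what produces the $\log\log$ factor. The function $\varphi_a$ vanishes at infinity and has simple poles at the points $-t_b$. Computing residues gives
\[
\varphi_a(v)=\sum_bq_{ab}\frac{t_b}{v+t_b},\qquad|q_{ab}|=\frac{4t_a}{t_a+t_b}\Gamma_a\Gamma_b\le4e^{\pi^2\ell}.
\]
For $\alpha\in\mathcal A$, set
\[
c_\alpha(y)=\prod_{i=1}^n\sum_bq_{\alpha_ib}\exp\Big(-\frac{y_i^2+y_{n+i}^2}{2t_b}\Big).
\]
Given $x_H=x$, the exponential has mean $t_b/(v_i(x)+t_b)$. By independence, $\pi_Hc_\alpha(x)=\prod_i\varphi_{\alpha_i}(v_i(x))$. Hence
\begin{equation}\label{eq:card}
\pi_Hc_\alpha(x^{\alpha'})=\mathbf 1\{\alpha=\alpha'\},\qquad\|c_\alpha\|_\infty\le(4Le^{\pi^2\ell})^n .
\end{equation}

\emph{An $L^1$ estimate.} Let $c=\sum_\alpha u_\alpha c_\alpha$ satisfy $\|c\|_\infty=1$. By \eqref{eq:card} and $|\mathcal A|\le L^n$, some $\alpha$ has $|\pi_Hc(x^\alpha)|=|u_\alpha|\ge e^{-C\ell}$. By Lemma~\ref{lem:analytic} and Cauchy's estimate, the partial derivatives of $\pi_Hc$ on $\X_H$ are at most $8\kappa4^n$ in modulus. So $|\pi_Hc|\ge\frac12e^{-C\ell}$ on a cube $x^\alpha+(0,e^{-C'\ell})^n$. On this cube, the density of $p_H$ is at least $e^{-C''\ell}$. By homogeneity, there is a constant $C_0$ such that
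\begin{equation}\label{eq:stable}
p_H[|\pi_Hc|]\ge e^{-C_0\ell}\|c\|_\infty\qquad\text{for all }c\in\operatorname{span}\{c_\alpha\}.
\end{equation}
By \eqref{eq:card} and \eqref{eq:stable}, the functions $\pi_Hc_\alpha$ span a subspace $E\subseteq L^1(p_H)$ of dimension $|\mathcal A|$.

\emph{Conclusion.} Take $\ell=\lfloor\log(1/\epsilon)/(2C_0)\rfloor$. Let $\Lambda'$ be spanned by the constants and the admissible members of $\Lambda$. If $\gamma_n$ and $\epsilon_n$ are small enough, then $\dim\Lambda'\le\dim\Lambda+1<|\mathcal A|$. The Krein--Krasnosel'skii--Milman theorem gives $c\in\operatorname{span}\{c_\alpha\}$ with $\|c\|_\infty=1$ such that the $L^1(p_H)$ distance from $V_H=\pi_Hc$ to $\Lambda'$ equals $p_H[|\pi_Hc|]$. By Lemma~\ref{lem:dist} and \eqref{eq:stable}, every certificate of the stated form has gap at least $e^{-C_0\ell}\ge\sqrt\epsilon>\epsilon$.
\end{proof}

\end{document}
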